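# Beyond the Source Condition: The Exact Qualification of Iterated Tikhonov with Non-Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the square loss, $t$ steps of iterated Tikhonov regularization have qualification $t$, whatever the kernel. We ask how the qualification depends on the loss and on the kernel when the loss is not quadratic, and we determine it distribution by distribution. It equals $\min\{t,q(\rho)\}$, where $q(\rho)$ is read off an explicit triangular system of linear equations. This system defines a nonlinear source condition that is necessary and sufficient for each learning rate below saturation. Smooth binary losses then fall into exactly three classes, with worst-case ceilings $2$, $3$ and $\infty$. The exponential loss of AdaBoost is the only loss for the logit model that reaches $3$. The kernel acts through the smoothness of products: periodic Sobolev kernels impose no ceiling, while the cubic spline penalty on an interval gives $21/8$ for the logistic loss and $29/8$ for the exponential loss.

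## 1 Introduction

Let $(x_i,y_i)_{i\le n}$ be independent draws from a distribution $\rho$, and let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS). A convex loss $\ell$ defines the expected and empirical risks
$$L(\theta)=\mathbb E\,\ell(y,\theta(x)),\qquad \hat L(\theta)=\frac1n\sum_{i=1}^n\ell(y_i,\theta(x_i)).$$
We study how fast $L(\hat\theta)-L(\theta^\star)$ decays, where $\theta^\star$ minimizes $L$ over $\mathcal H$. Under a source condition of order $r$ and a capacity condition of order $\alpha$, the benchmark is the minimax rate of least squares [4],
$$n^{-\frac{\alpha(2r+1)}{1+\alpha(2r+1)}}.\tag{1}$$
A regularization scheme attains (1) as long as $r+1/2$ does not exceed its *qualification*. For least squares, this number is a property of the scheme alone. It is $1$ for Tikhonov regularization and $t$ for $t$ steps of iterated Tikhonov (IT) [3, 4].

Beugnot, Mairal and Rudi [1] carried IT over to generalized self-concordant (GSC) losses by writing it as a proximal sequence. They state that the qualification is again $t$, for all such losses and all kernels. Yet one classification model can be fitted with many losses, and one degree of smoothness can be encoded by many kernels. *Do these choices affect how much can be gained by iterating?*

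Both do, and we determine their effect exactly. Our main result characterizes the distributions on which IT attains (1) (Theorem 1). From it we derive a classification of binary losses (Theorem 2), an algebraic criterion on the kernel (Theorem 3), and exact exponents for Sobolev kernels (Theorem 4). In particular, the rates stated in [1] hold for the periodic splines of its experiments, but not in the generality claimed there.

## 2 Background and Preliminaries

### 2.1 Definitions: Estimator and Loss Function

**Definition 1 (IT estimator [1]).** For $\lambda>0$, set $\hat\theta^0_\lambda=0$ and
$$\hat\theta^{j}_\lambda=\arg\min_{\theta\in\mathcal H}\Big\{\hat L(\theta)+\frac\lambda2\|\theta-\hat\theta^{j-1}_\lambda\|^2\Big\},\qquad j=1,\dots,t.$$
The population iterates $\theta_\lambda^j$ are defined in the same way from $L$.

The number of steps $t$ is fixed. Derivatives of $\ell$ are taken in its second argument.

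**Assumption 1 (Kernel and loss).** The space $\mathcal H$ is a separable RKHS of real functions with a bounded measurable feature map $\Phi$. Each $\ell(y,\cdot)$ is $C^\infty$. On every bounded interval, and uniformly in $y$, the loss and each of its derivatives are bounded and $\ell''$ is bounded below by a positive constant.

With finitely many labels, this covers every smooth GSC loss for which no $\ell(y,\cdot)$ is affine.

**Assumption 2 (Minimizer).** The risk $L$ has a minimizer $\theta^\star\ne0$ in $\mathcal H$.

Write $H=\nabla^2L(\theta^\star)$, $H_\lambda=H+\lambda I$ and $\|h\|_H=\|H^{1/2}h\|$. The operator $H$ is trace class. Its null space consists of the functions that vanish almost surely. We pass to the orthogonal complement, which contains all iterates, so that $H$ is injective. The degrees of freedom [2] are
$$\mathrm{df}_\lambda=\mathbb E\big\|\ell'(y,\theta^\star(x))\,H_\lambda^{-1/2}\Phi(x)\big\|^2 .$$

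### 2.2 Source and Capacity Conditions

The usual source condition of order $r$ is $\theta^\star\in\operatorname{Ran}H^r$.

**Assumption 3 (Source and capacity).** We have $\theta^\star\in\operatorname{Ran}H^{r_0}$ for some $r_0\in(0,1)$. For some $\alpha>1$, $\mathrm{df}_\lambda\asymp\lambda^{-1/\alpha}$ on $(0,1]$.

Converse results need slightly larger spaces, even for least squares [5]. Let $P_\mu$ be the spectral projector of $H$ on $(\mu/2,\mu]$. For $\beta>0$, set
$$\mathcal S^\beta=\Big\{v\in\mathcal H:\ \sup_{\mu>0}\mu^{-\beta}\|P_\mu v\|<\infty\Big\},\qquad \mathcal S^\infty=\bigcap_{\beta>0}\mathcal S^\beta .$$
Summing over dyadic $\mu$ gives $\operatorname{Ran}H^\beta\subset\mathcal S^\beta\subset\operatorname{Ran}H^{\beta'}$ for $\beta'<\beta$, and $H\mathcal S^\beta=\mathcal S^{\beta+1}$.

We now introduce the condition that governs IT. The Taylor series of $\nabla L(\theta^\star+h)$ is $Hh+\sum_{l\ge2}G_l[h]$, where
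$$G_l[h]=\frac1{l!}\,\mathbb E\big[\ell^{(l+1)}(y,\theta^\star(x))\,h(x)^l\,\Phi(x)\big].$$
Insert formal series $\theta^j_\lambda-\theta^\star=\sum_i\lambda^ia_{j,i}$ into the optimality condition $\nabla L(\theta^j_\lambda)+\lambda(\theta_\lambda^j-\theta_\lambda^{j-1})=0$. Here $a_{0,0}=-\theta^\star$, and $a_{0,i}=a_{j,0}=0$ for $i,j\ge1$. Matching powers of $\lambda$ gives
$$Ha_{j,i+1}=b_{j,i},\qquad b_{j,i}:=a_{j-1,i}-a_{j,i}-G_{j,i+1}\qquad(j\ge1,\ i\ge0),\tag{2}$$
where $G_{j,i}$ is the coefficient of $\lambda^i$ in $\sum_{l\geq2}G_l[\lambda a_{j,1}+\lambda^2a_{j,2}+\cdots]$.

The system is triangular, because $G_{j,i+1}$ involves only $a_{j,1},\dots,a_{j,i}$. We call it *solvable to order $m$* if all $a_{j,i}$ with $i\le m$ exist in $\mathcal H$. The vectors $b_{j,m}$ are then defined, and induction gives
$$a_{j,i}=0\ \ (j>i),\qquad b_{j,m}=0\ \ (j>m+1),\qquad H^mb_{m+1,m}=-\theta^\star.\tag{3}$$

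**Definition 2 (Nonlinear source condition).** Write $r>0$ as $m+\beta$, with $m$ an integer and $\beta\in(0,1]$. Condition $\mathrm{NS}(r)$ holds if (2) is solvable to order $m$ and $b_{j,m}\in\mathcal S^\beta$ for all $j$. The *ceiling* of $\rho$ is
$$q(\rho)=\tfrac12+\sup\{r:\mathrm{NS}(r)\text{ holds}\}.$$

The condition becomes stronger as $r$ grows. For least squares, every $b_{j,m}$ is a multiple of $H^{-m}\theta^\star$, so $\mathrm{NS}(r)$ reduces to $\theta^\star\in\mathcal S^r$.

### 2.3 Previous Results

**Least squares.** Spectral filtering gives the rates of IT [3, 4]. Converse theorems in terms of spectral tails are due to Neubauer [5], and exact learning curves are computed in [6].

**Non-quadratic problems.** Tikhonov regularization with GSC losses attains (1) for $r\le1/2$ [2]. Rates for proximal iterations with general convex losses appear in [9], under approximation conditions that end at $\theta^\star\in\mathcal H$. For deterministic inverse problems, Scherzer [7] and Sprung and Hohage [8] give sufficient conditions for iterated schemes to reach higher rates. We know of no earlier necessary and sufficient condition for the rates of IT with a non-quadratic loss.

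**The analysis of [1].** Theorem 1 of [1] asserts (1) whenever $\theta^\star\in\operatorname{Ran}H^r$ and $t\ge r+1/2$. It rests on Lemma 1 of that paper. The proof of the lemma takes two regularized Hessians $M\succeq cM'$ and an operator $A$ commuting with $M'$, and deduces $\langle A^2Mh,h\rangle\ge c\langle A^2M'h,h\rangle$. This can fail when $A$ does not commute with $M$. We use no result of [1].

**Related ideas.** System (2) resembles the compatibility conditions of semilinear evolution equations [11]. Our fractional exponents resemble order reduction in Runge–Kutta methods [12] and the boundary effects of smoothing splines [13]. Linearizing a penalized estimator around its population version goes back to [10]. Describing binary losses by their link is standard [14], and so is removing the third derivative of a likelihood by reparametrization [15].

## 3 Main Result

Call a deterministic sequence $(\lambda_n)$ *admissible* if
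$$\lambda_n\to0,\qquad n\lambda_n^{1+1/\alpha}\to\infty,\qquad\lambda_{n+1}/\lambda_n\to1 .$$
It may depend on $\rho$. The middle condition says that $\mathrm{df}_{\lambda_n}/n$ is of smaller order than the rate (1) at $r=0$.

**Theorem 1 (Exact rates of IT).** *Under Assumptions 1–3, let $0<r<t-1/2$. The following are equivalent.*

*(a) Condition $\mathrm{NS}(r)$ holds.*

*(b) There are $\lambda_0,C>0$ such that, for all $\lambda\le\lambda_0$, $\delta\in(0,1)$ and $n\ge C\lambda^{-1-1/\alpha}\log\frac2\delta$, with probability at least $1-\delta$,*
$$L(\hat\theta^t_\lambda)-L(\theta^\star)\le C\Big(\lambda^{2r+1}+\frac{\mathrm{df}_\lambda}n\log\frac2\delta\Big).$$

*(c) For some admissible sequence,*
$$L(\hat\theta^t_{\lambda_n})-L(\theta^\star)=O_P\Big(n^{-\frac{\alpha(2r+1)}{1+\alpha(2r+1)}}\Big).$$

*For $r=t-1/2$, (b) and (c) hold if (a) holds and $\theta^\star\in\operatorname{Ran}H^r$. For $r>t-1/2$, (c) fails.*

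**Qualification.** The supremum of the attainable learning exponents is therefore $2\alpha s/(1+2\alpha s)$, with $s=\min\{t,q(\rho)\}$. Further steps improve the exponent until $t$ reaches $q(\rho)$, and no longer afterwards.

**The first obstruction.** In most examples, a single vector decides the ceiling.

**Proposition 1.** *Let $k\ge2$ be such that $G_l=0$ for $2\le l<k$. Write $u=H^{-1}\theta^\star$ when it exists.*

*(i) For $r\le k-1/2$, $\mathrm{NS}(r)$ is equivalent to $\theta^\star\in\mathcal S^r$.*

*(ii) For $r>k-1/2$, $\mathrm{NS}(r)$ implies $\theta^\star\in\mathcal S^r$ and $G_k[u]\in\mathcal S^{r-k+1}$. The converse holds if $r\le k+1/2$.*

The first step has error close to $-\lambda u$. The loss raises this error to the power $k$, and later steps can remove the result only to the extent that it is smooth. Thus the loss sets $k$, and the kernel sets the smoothness of the product.

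### 3.1 Sketch of the proof

**Expanding the bias.** Let $Z=\lambda H_\lambda^{-1}$. If (2) is solvable to order $m<t$, we show that
$$\theta_\lambda^t-\theta^\star=\lambda^m\sum_{j=1}^{t}Z^{t-j+1}b_{j,m}+\text{remainder}.$$
The main term is a sum of ordinary spectral filters applied to fixed vectors. This gives the upper bound.

**Ruling out cancellations.** On each eigenspace, the sum is a polynomial in $Z$. Evaluating it at $t$ comparable values of $\lambda$ and inverting a Vandermonde matrix recovers every $b_{j,m}$. A small bias therefore forces each $b_{j,m}$ to be smooth. This shrinks the remainder, and repeating the argument solves (2) to the next order.

**The variance.** After linearization around the population iterates, the sampling error is asymptotically orthogonal to the bias. Its squared norm is of order $\mathrm{df}_\lambda/n$.

### 3.2 Influence of the loss

Consider labels $y=\pm1$ and write $\ell_\pm=\ell(\pm1,\cdot)$. Suppose that the interval $I=\{\tau:\ell_+'(\tau)<0<\ell_-'(\tau)\}$ is nonempty. On $I$, define the link and the Wronskian
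$$p=\frac{\ell'_-}{\ell'_--\ell'_+},\qquad \mathrm{Wr}=\ell_-'\ell_+''-\ell_+'\ell_-''.$$
A distribution is *well specified* if $\theta^\star$ takes values in $I$ and $\mathbb P(y=1\mid x)=p(\theta^\star(x))$. Set
$$k(\ell)=\begin{cases}2&\text{if }\mathrm{Wr}\text{ is not constant on }I,\\ \infty&\text{if }\ell_+\text{ and }\ell_-\text{ are quadratic on }I,\\ 3&\text{otherwise.}\end{cases}$$

**Theorem 2 (Three classes of binary losses).**

*(i) For every kernel and every well-specified distribution, $\theta^\star\in\operatorname{Ran}H^r$ with $r+1/2\le k(\ell)$ implies $\mathrm{NS}(r)$.*

*(ii) Let $k(\ell)<\infty$ and $\alpha>1$. There are a kernel and a well-specified distribution satisfying Assumptions 1–3 and the source condition of every order, with $q(\rho)=k(\ell)$.*

*(iii) The Wronskian is constant if and only if, on $I$ and for some $c>0$,*
$$\ell'_-=c\,p/\sqrt{p'},\qquad\ell_+'=-c\,(1-p)/\sqrt{p'}.$$
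*For the link $p(\tau)=1/(1+e^{-\tau})$, this is the exponential loss $e^{-y\tau/2}$, up to scale and additive constants. It has $k=3$. Every other loss with this link has $k=2$.*

*Example: one task, two losses.* The construction in (ii) serves the logistic and exponential losses simultaneously. Take $\alpha=2$, so that Tikhonov regularization gives $n^{-4/5}$. For every $t\ge3$, the best polynomial rate of IT is $n^{-8/9}$ with the logistic loss and $n^{-12/13}$ with the exponential loss. The likelihood of the true model is thus the slower choice, by a power of $n$.

### 3.3 Influence of the kernel

The role of the kernel is easiest to isolate in regression. Let $\ell(y,\tau)=\varphi(\tau-y)$ and $y=\theta^\star(x)+\epsilon$, where $\epsilon$ is bounded, independent of $x$, and satisfies $\mathbb E\varphi'(-\epsilon)=0$. Then $H$ does not depend on $\theta^\star$.

**Theorem 3 (Kernels without a ceiling).** *Suppose that $\mathbb E\varphi'''(-\epsilon)\neq0$ and that $\mathcal H$ is dense in $L^2(\rho_x)$. Then $q(\rho)=\infty$ for every nonzero $\theta^\star\in\mathcal S^\infty$ if and only if $\mathcal S^\infty$, viewed in $L^2(\rho_x)$, is closed under pointwise products.*

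## 4 Examples

**Settings.** We consider well-specified binary problems whose inputs have a smooth positive density $\varrho$. Write $W^\gamma$ for the $L^2$-Sobolev space of order $\gamma$.

- In the *periodic* case, the input space is the $d$-dimensional torus. The kernel is translation invariant, with Fourier coefficients $\asymp(1+|\omega|)^{-2\nu}$ and $\nu>d/2$.
- In the *interval* case, the input space is $[0,1]$ and $d=1$. The norm is $\|f\|^2=\int f^2+\int(f^{(\nu)})^2$ for an integer $\nu\ge2$. For $\nu=2$, this is the cubic spline penalty, completed to a norm.

In both cases $\mathcal H=W^\nu$ and $\alpha=2\nu/d$.

**Theorem 4 (Sobolev kernels).**

*(i) In the periodic case, let $\theta^\star\in W^\gamma$ with $\gamma=\nu(2r+1)$ and $r>0$. Then $\mathrm{NS}(r)$ holds and $\theta^\star\in\operatorname{Ran}H^r$. Hence, for every loss, IT attains $n^{-2\gamma/(2\gamma+d)}$ when $t\ge\gamma/(2\nu)$.*

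*(ii) In the interval case, let $k(\ell)<\infty$, and let $\theta^\star$ be smooth and satisfy the source condition of every order. Then $\mathrm{NS}(r)$ holds for*
$$r+\frac12=k(\ell)+\frac{2\nu+1}{4\nu}.$$
*For every $\varrho$, there are such targets for which $q(\rho)$ equals this value.*

**Results.** Part (i) covers the synthetic task of [1] and accounts for the fast rates measured there. By part (ii), that behavior is lost on an interval, even when $\theta^\star$ satisfies all the boundary conditions required by the linear theory. For $\nu=2$, the worst-case rates stop at $n^{-21/22}$ with the logistic loss and at $n^{-29/30}$ with the exponential loss.

*Table 1: Smallest ceiling $q(\rho)$ among well-specified problems with a smooth target satisfying the source condition of every order.*

| Loss | Arbitrary kernel | Interval, $\nu=2$ | Periodic Sobolev |
|---|---|---|---|
| Logistic | $2$ | $21/8$ | $\infty$ |
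| Exponential | $3$ | $29/8$ | $\infty$ |
| Square | $\infty$ | $\infty$ | $\infty$ |

## 5 Conclusion

Outside least squares, qualification is a joint property of the scheme, the loss and the kernel. For IT, system (2) computes it.

Our results concern scalar predictions and a fixed number of steps, with constants that depend on $\rho$. The converse covers admissible sequences only, so it does not address data-driven parameters or near-interpolation. The advantage of the exponential loss relies on a well-specified model. Whether multiclass losses admit a similar classification remains open.

# Appendix

## A Settings, notations and basic results

Constants $c,C>0$ may depend on $\rho$, $\ell$, the kernel, $t$ and the smoothness exponents, but not on $\lambda,n,\delta$. The parameter $\lambda$ is always small enough. Set
$$e_j=\theta_\lambda^j-\theta^\star,\qquad B(\lambda)=\|e_t\|_H,\qquad Z=\lambda H_\lambda^{-1},\qquad\|h\|_\lambda=\|H_\lambda^{1/2}h\|.$$
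The dual norm $\|v\|_*=\sup\{\langle v,h\rangle:\|h\|_H\le1\}$ is finite exactly on $\operatorname{Ran}H^{1/2}$, where it equals $\|H^{-1/2}v\|$. Hence
$$\|H_\lambda^{-1}v\|_H\le\|v\|_*,\qquad\|H_\lambda^{-1}v\|\le\lambda^{-1/2}\|v\|_*.\tag{4}$$
By Assumption 1, $\|h\|_H\asymp\|h\|_{L^2(\rho_x)}$. On bounded subsets of $\mathcal H$, the Hessians of $L$ and $\hat L$ are within constant factors of their values at $\theta^\star$.

With $G(h)=\nabla L(\theta^\star+h)-Hh$, the optimality condition reads
$$H_\lambda e_j-\lambda e_{j-1}+G(e_j)=0,\qquad e_0=-\theta^\star.\tag{5}$$

**Lemma 1 (Taylor remainders).** *For $h,h'$ in a bounded set and $M\ge1$,*
$$\|G(h)-G(h')\|_*\le C(\|h\|+\|h'\|)\|h-h'\|_H,\qquad \Big\|G(h)-\sum_{l=2}^MG_l[h]\Big\|_*\le C_M\|h\|^{M+1}.$$
*All vectors $G_l[h]$ and $G_{j,i}$ belong to $\operatorname{Ran}H^{1/2}$.*

*Proof.* Cauchy–Schwarz gives $\|\mathbb E[f(x,y)\Phi(x)]\|_*\le C\|f\|_{L^2(\rho)}$. Apply this to the pointwise Taylor formulas for $\ell'(y,\cdot)$, using $\sup_x|h(x)|\le C\|h\|$. ∎

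**Lemma 2 (A priori bounds).** *For $1\le j\le t$, we have $\|e_j\|_H^2\le C\lambda$ and $\|e_j\|\le2\|Z\theta^\star\|=O(\lambda^{r_0})$. Moreover, $B(\lambda)\ge c\lambda^t$.*

*Proof.* The proximal map of $L$ is nonexpansive and fixes $\theta^\star$, so $\|e_j\|\le\|e_1\|\le\|\theta^\star\|$. Comparability of the Hessians gives
$$c\|e_j\|_\lambda^2\le\langle\nabla L(\theta_\lambda^j)+\lambda e_j,e_j\rangle=\lambda\langle e_{j-1},e_j\rangle .$$
This proves the first bound. For $j=1$ it also gives $\|e_1\|_\lambda\le C\sqrt\lambda\,\|Z^{1/2}\theta^\star\|=o(\sqrt\lambda)$. By (4), (5) and Lemma 1,
$$\|e_1\|\le\|Z\theta^\star\|+C\lambda^{-1/2}\|e_1\|_H\|e_1\|=\|Z\theta^\star\|+o(1)\|e_1\|,$$
which proves the second bound. Finally, (5) and Lemma 1 give $\|e_{j-1}\|_H\le(C/\lambda)\|e_j\|_H$, and $\|e_0\|_H>0$. ∎

## B Proof of Theorem 1

### B.1 Expansion of the bias

**Lemma 3.** *Suppose that (2) is solvable to order $m<t$, and set*
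$$E(\lambda)=\Big\|\lambda^{-m}e_t-\sum_{j=1}^tZ^{t-j+1}b_{j,m}\Big\|_H .$$
*Then $E(\lambda)=O(\lambda^{1/2+r_0})$. If all $b_{j,m}$ lie in $\mathcal S^\beta$ for some $\beta\in(0,1)$, then $E(\lambda)=O(\lambda^{1/2+4\beta/3})$.*

*Proof.* **A linear recursion.** Let $\pi_j=\sum_{i\le m}\lambda^ia_{j,i}$ and write $e_j=\pi_j+\lambda^mR_j$. Then $R_0=0$, and $R_t=\lambda^{-m}e_t$ by (3). Summing (2) against powers of $\lambda$ gives, for $j\geq1$,
$$H_\lambda\pi_j-\lambda\pi_{j-1}+\sum_{i\le m+1}\lambda^iG_{j,i}=-\lambda^{m+1}b_{j,m}.$$
Subtracting this from (5), we obtain
$$R_j=Z(R_{j-1}+b_{j,m})-H_\lambda^{-1}\varepsilon_j,\qquad\lambda^m\varepsilon_j:=G(e_j)-\sum_{i\le m+1}\lambda^iG_{j,i}.\tag{6}$$

**Bounding the perturbation.** For $j\ge1$ we have $\|\pi_j\|\le C\lambda$. The $G_{j,i}$ with $i\le m+1$ involve only the coefficients of $\pi_j$. So Lemma 1 with $M=m+1$ gives
$$\Big\|G(\pi_j)-\sum_{i\le m+1}\lambda^iG_{j,i}\Big\|_*\le C\lambda^{m+2}.$$
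Put $\omega=\lambda+\|Z\theta^\star\|$. Lemmas 1 and 2 give $\|G(e_j)-G(\pi_j)\|_*\le C\omega\lambda^m\|R_j\|_H$. Therefore
$$\|\varepsilon_j\|_*\le C(\lambda^2+\omega\|R_j\|_H).$$

**Unfolding the recursion.** Since $\omega\to0$, (4), (6) and induction on $j$ yield $\|R_j\|_H\le C(\lambda^2+\max_i\|Zb_{i,m}\|_H)$. Unfolding (6) then gives
$$E(\lambda)\le\sum_{j\le t}\|\varepsilon_j\|_*\le C\big(\lambda+\|Z\theta^\star\|\big)\Big(\lambda+\max_i\|Zb_{i,m}\|_H\Big).$$
The two factors are always $O(\lambda^{r_0})$ and $O(\lambda^{1/2})$.

Now let all $b_{i,m}$ lie in $\mathcal S^\beta$. Then $\theta^\star\in\mathcal S^\beta$ by (3), so the first factor is $O(\lambda^\beta)$ by Lemma 4 in Appendix D. The same lemma, applied in $\mathcal S^{\beta/3}$, bounds the second factor by $O(\lambda^{1/2+\beta/3})$. ∎

### B.2 Characterizing the bias

**Proposition 2.** *(i) Suppose that $\mathrm{NS}(r)$ holds, and that either $r<t-1/2$, or $r=t-1/2$ and $\theta^\star\in\operatorname{Ran}H^r$. Then $B(\lambda)=O(\lambda^{r+1/2})$.*

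*(ii) Let $0<r<t-1/2$. If $B(\lambda_n)=O(\lambda_n^{r+1/2})$ along a sequence with $\lambda_n\to0$ and $\lambda_{n+1}/\lambda_n\to1$, then $\mathrm{NS}(r)$ holds.*

*Proof.* **Sufficiency.** Write $r=m+\beta$ as in Definition 2. Lemma 3, applied with $3\beta/4$, gives $E(\lambda)=O(\lambda^{1/2+\beta})$.

The nonzero terms of the sum have $j\le m+1$, so the exponent of $Z$ is at least $t-m$. If $r<t-1/2$, this exceeds $\beta+1/2$, and Lemma 4 bounds each term by $O(\lambda^{1/2+\beta})$.

If $r=t-1/2$, then $m=t-1$ and $\beta=1/2$. The only term not covered by Lemma 4 is $Zb_{t,t-1}$. By (3), $b_{t,t-1}\in\operatorname{Ran}H^{1/2}$, so $\|Zb_{t,t-1}\|_H=O(\lambda)$.

**Necessity.** Suppose that (2) is solvable to some order $m<r$, as it is for $m=0$. Whenever $E(\lambda)=O(\lambda^{1/2+\gamma})$, we have along the sequence
$$\Big\|\sum_{j\le t}Z^{t-j+1}b_{j,m}\Big\|_H\le\lambda^{-m}B(\lambda)+E(\lambda)=O\big(\lambda^{1/2+\min\{r-m,\gamma\}}\big).$$
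By Lemma 5, all $b_{j,m}$ then lie in $\mathcal S^{\min\{r-m,\gamma\}}$.

Lemma 3 lets us start with $\gamma=r_0$. As long as $\gamma<r-m$, it lets us replace $\gamma$ by $\frac43\min\{\gamma,\frac9{10}\}$. After finitely many rounds,
$$b_{j,m}\in\mathcal S^{\min\{r-m,\,6/5\}}\quad\text{for all }j.$$
If $r-m\le1$, this is $\mathrm{NS}(r)$. Otherwise all $b_{j,m}$ lie in $\operatorname{Ran}H$. Then (2) is solvable to order $m+1<r$, and we repeat the argument. ∎

### B.3 Bounding the variance

Let $\Delta_j=\hat\theta_\lambda^j-\theta_\lambda^j$.

**Proposition 3.** *(i) If $n\ge C\lambda^{-1-1/\alpha}\log\frac2\delta$, then with probability at least $1-\delta$,*
$$\max_{j\le t}\|\Delta_j\|\le1,\qquad\max_{j\le t}\|\Delta_j\|_\lambda^2\le C\,\frac{\mathrm{df}_\lambda}n\log\frac2\delta .$$

*(ii) There is a deterministic $V_\lambda\asymp\lambda^{-1/\alpha}$ such that, if $\lambda=\lambda_n\to0$ and $n\lambda^{1+1/\alpha}\to\infty$,*
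$$L(\hat\theta_\lambda^t)-L(\theta^\star)=\big(\tfrac12+o_P(1)\big)\big(B(\lambda)^2+V_\lambda/n\big).$$

*Proof.* Subtracting the empirical and population optimality conditions gives
$$(M_j+\lambda)\Delta_j=\lambda\Delta_{j-1}-\xi_j,\tag{7}$$
where $M_j=\int_0^1\nabla^2\hat L(\theta_\lambda^j+\tau\Delta_j)\,d\tau$ and $\xi_j=(\nabla\hat L-\nabla L)(\theta_\lambda^j)$. Put $\hat H=\nabla^2\hat L(\theta^\star)$ and $\xi=\nabla\hat L(\theta^\star)$.

**Concentration.** By Lemma 2,
$$\mathbb E\big\|[\ell'(y,\theta_\lambda^j(x))-\ell'(y,\theta^\star(x))]\,H_\lambda^{-1/2}\Phi(x)\big\|^2\le C\|e_j\|_H^2/\lambda\le C.\tag{8}$$
So $H_\lambda^{-1/2}\xi_j$ is a centered average of vectors with second moment at most $C\,\mathrm{df}_\lambda$ and norm at most $C\lambda^{-1/2}$. Let $\eta^2=\mathrm{df}_\lambda\log(2/\delta)/n$. By Lemma 6, a union bound and the condition on $n$, with probability at least $1-\delta$,
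$$\max_j\|H_\lambda^{-1/2}\xi_j\|\le C\eta,\qquad\|H_\lambda^{-1/2}(\hat H-H)H_\lambda^{-1/2}\|\le C\sqrt{\frac{\log(2/(\lambda\delta))}{n\lambda}}\le\frac12.\tag{9}$$

**Localization.** Let $s=\min\{1,1/\|\Delta_j\|\}$. Keeping only $\tau\le s$ in the integral and using (9) gives $M_j+\lambda\succeq csH_\lambda$. Taking the inner product of (7) with $\Delta_j$ yields
$$cs\|\Delta_j\|_\lambda\le\|\Delta_{j-1}\|_\lambda+C\eta .$$
By induction on $j$, the right side is $O(\eta)$. If $s<1$, the left side is at least $c\sqrt\lambda$. This is impossible when the constant in the condition on $n$ is large enough. Hence $s=1$, which proves (i).

**Linearization.** In the regime of (ii), $\|e_j\|+\|\Delta_j\|=o_P(1)$ by Lemma 2 and (i). On the event in (i),
$$\pm(M_j-\hat H)\preceq C(\|e_j\|+\|\Delta_j\|)\hat H .$$
With (9), this gives $\|H_\lambda^{-1/2}(M_j-H)H_\lambda^{-1/2}\|=o_P(1)$. By (8), $\mathbb E\|H_\lambda^{-1/2}(\xi_j-\xi)\|^2\le C/n$. Since $\mathrm{df}_\lambda\to\infty$, (7) becomes
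$$\|\Delta_j-Z\Delta_{j-1}+H_\lambda^{-1}\xi\|_\lambda=o_P\big(\sqrt{\mathrm{df}_\lambda/n}\big).$$
Therefore $\|\Delta_t-\bar X\|_H=o_P(\sqrt{\mathrm{df}_\lambda/n})$, where $\bar X$ is the average of the centered vectors
$$X_i=-\ell'(y_i,\theta^\star(x_i))\,(I+Z+\dots+Z^{t-1})H_\lambda^{-1}\Phi(x_i).$$

**Size of the linear term.** Set $V_\lambda=\mathbb E\|X_1\|_H^2$, which is at most $t^2\,\mathrm{df}_\lambda$. For $\sigma>0$ and $\epsilon\in(0,1)$,
$$\frac\sigma{(\sigma+\lambda)^2}\ge\epsilon\Big(\frac1{\sigma+\lambda}-\frac\epsilon{\sigma+\epsilon\lambda}\Big).$$
Hence
$$V_\lambda\ge\epsilon(\mathrm{df}_\lambda-\epsilon\,\mathrm{df}_{\epsilon\lambda})\ge\epsilon\big(c-C\epsilon^{1-1/\alpha}\big)\lambda^{-1/\alpha}.$$
A small fixed $\epsilon$ gives $V_\lambda\asymp\lambda^{-1/\alpha}$.

For any $h$, we have $\langle X_1,h\rangle_H=-\ell'(y_1,\theta^\star(x_1))\,[(I-Z^t)h](x_1)$, so $\mathbb E\langle X_1,h\rangle_H^2\le C\|h\|_H^2$. Together with $\|X_1\|_H^2\le C/\lambda$, this gives
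$$\operatorname{Var}\|\bar X\|_H^2\le\frac{\mathbb E\|X_1\|_H^4}{n^3}+\frac{2\,\mathbb E\langle X_1,X_2\rangle_H^2}{n^2}\le\frac{CV_\lambda}{n^2},\qquad\mathbb E\langle\bar X,e_t\rangle_H^2\le\frac{CB(\lambda)^2}n.$$

**Conclusion.** Since $V_\lambda\to\infty$, these bounds imply
$$\|e_t+\Delta_t\|_H^2=(1+o_P(1))\big(B(\lambda)^2+V_\lambda/n\big).$$
Finally, $L(\theta^\star+h)-L(\theta^\star)=(\frac12+O(\|h\|))\|h\|_H^2$ on bounded sets. ∎

### B.4 Exact rates for the IT estimator

The excess risk is at most $C\|e_t+\Delta_t\|_H^2$ when $\|\Delta_t\|\le1$. So Propositions 2(i) and 3(i) show that (a) implies (b), including the stated case $r=t-1/2$.

The sequence $\mu_n=n^{-\alpha/(1+\alpha(2r+1))}$ is admissible, and $\mu_n^{2r+1}=\mu_n^{-1/\alpha}/n$ is the rate (1). Thus (b) implies (c).

Assume (c). Proposition 3(ii) gives
$$B(\lambda_n)^2+\lambda_n^{-1/\alpha}/n=O(\mu_n^{2r+1}).$$
The second term forces $\mu_n=O(\lambda_n)$, so $B(\lambda_n)=O(\lambda_n^{r+1/2})$. For $r<t-1/2$, Proposition 2(ii) yields (a). For $r>t-1/2$, this contradicts the bound $B(\lambda)\ge c\lambda^t$ of Lemma 2. ∎

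## C Computing the ceiling

### C.1 Proof of Proposition 1

The series of the $j$-th iterate starts at $\lambda^j$, so $G_{j,i}=0$ for $i<kj$. Among the indices with $i\le j+k-1$, the only possibly nonzero term is therefore $G_{1,k}=G_k[-u]=:g$. Induction in (2) gives, as far as the system is solvable,
$$H^ib_{j,i}\in\mathbb R\theta^\star\quad(i<j+k-2),\qquad H^ib_{j,i}\in\mathbb R\theta^\star-H^{k-1}g\quad(i=j+k-2).\tag{10}$$
Write $r=m+\beta$ as in Definition 2.

**Necessity.** Under $\mathrm{NS}(r)$, (3) gives $\theta^\star\in\mathcal S^r$. If $r>k-1/2$, then $m\ge k-1$. Taking $i=m$ and $j=m-k+2$ in (10) gives $H^{k-1}g\in\mathcal S^r$, that is, $g\in\mathcal S^{r-k+1}$.

**Sufficiency.** Assume the conditions in (i) or (ii), with $r\le k+1/2$. By (10) and $\theta^\star\in\mathcal S^r$, the system is solvable to order $\min\{m,k-1\}$. There are three cases.

- If $m\le k-2$, every $b_{j,m}$ is a multiple of $H^{-m}\theta^\star\in\mathcal S^\beta$.
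- If $m=k-1$, every $b_{j,m}$ is a combination of $H^{-m}\theta^\star$ and $g$. We have $g\in\mathcal S^\beta$, by Lemma 1 if $\beta\le1/2$ and by assumption otherwise.
- If $m=k$, then $\beta\le1/2$ and the same combinations $b_{j,k-1}$ lie in $\mathcal S^{1+\beta}$. So all $a_{j,k}$ exist and lie in $\mathcal S^\beta$. Since $G_{j,k+1}\in\operatorname{Ran}H^{1/2}$, all $b_{j,k}$ lie in $\mathcal S^\beta$. ∎

For the remaining proofs, set
$$w_l(x)=\mathbb E\big[\ell^{(l+1)}(y,\theta^\star(x))\mid x\big],\qquad w=w_1,\qquad c_l=\frac{w_l}{l!\,w}.$$
Let $S:\mathcal H\to L^2(w\rho_x)$ be the inclusion. Then $H=S^*S$ and $G_l[h]=S^*(c_lh^l)$. If $(\sigma_i,\phi_i)$ are the eigenpairs of $H$, normalized in $L^2(w\rho_x)$, then
$$\|P_\mu S^*f\|^2=\sum_{\mu/2<\sigma_i\le\mu}\sigma_i\langle f,\phi_i\rangle_{L^2(w\rho_x)}^2.\tag{11}$$

### C.2 Proof of Theorem 2

**The first nonzero coefficient.** In a well-specified problem, $w_l(x)$ is the value at $\theta^\star(x)$ of $D_l/(\ell'_--\ell'_+)$, where
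$$D_l=\ell_-'\ell_+^{(l+1)}-\ell_+'\ell_-^{(l+1)} .$$
We have $D_1=\mathrm{Wr}>0$ and $D_2=\mathrm{Wr}'$ on $I$.

If $\mathrm{Wr}$ is constant, then $\ell_+'''/\ell_+'=\ell_-'''/\ell_-'=:Q$. Differentiating $\ell_\pm'''=Q\ell_\pm'$ gives $D_3=Q\,\mathrm{Wr}$. If $D_3$ also vanishes identically, then $Q=0$ and both $\ell_\pm$ are quadratic on $I$. Conversely, for quadratic losses all $D_l$ with $l\ge2$ vanish.

Thus $k(\ell)$ is the first $l\ge2$ with $D_l\not\equiv0$ on $I$. Part (i) now follows from Proposition 1(i).

**A kernel attaining the bound.** Let $k=k(\ell)\in\{2,3\}$, and choose $\tau_0\in I\setminus\{0\}$ with $D_k(\tau_0)\neq0$. Any $\tau_0\neq0$ works for both the logistic and the exponential loss. Let $x$ be uniform on $[0,1]$ and $\mathbb P(y=1\mid x)=p(\tau_0)$.

Take the orthonormal basis $\chi_0=1$, $\chi_i=\sqrt2\cos(\pi ix)$, and the bounded unit vector $\zeta=c\sum_{i\ge2}i^{-2}\chi_{2^i}$. The reflection
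$$Uf=f-\langle f,\chi_2-\zeta\rangle(\chi_2-\zeta)$$
exchanges $\chi_2$ and $\zeta$ and fixes $\chi_0,\chi_1,\chi_3$. Define
$$\psi_0=\frac{\chi_0+\chi_1}{\sqrt2},\qquad\psi_1=\frac{\chi_0-\chi_1}{\sqrt2},\qquad\psi_i=U\chi_i\quad(i\ge2).$$
This orthonormal basis is uniformly bounded, so the kernel $\sum_i(1+i)^{-\alpha}\psi_i(x)\psi_i(x')$ is bounded.

The minimizer is $\theta^\star\equiv\tau_0$, so $w$ and $c_k\ne0$ are constants. The $\psi_i$ are eigenfunctions of $H$, with $\sigma_i=w(1+i)^{-\alpha}$. The degrees of freedom are a positive multiple of $\operatorname{Tr}HH_\lambda^{-1}\asymp\lambda^{-1/\alpha}$. Since $\theta^\star$ is a multiple of $\psi_0+\psi_1$, every source condition holds.

Because $\sigma_0\ne\sigma_1$, we have $u=A_0+A_1\chi_1$ with $A_0A_1\ne0$. Then $u^k$ is a combination of $\chi_0,\dots,\chi_3$. Its coefficient on $\chi_2$ is $A_1^2/\sqrt2$ for $k=2$ and $3A_0A_1^2/\sqrt2$ for $k=3$. Hence $|\langle u^k,\psi_{2^i}\rangle|\asymp i^{-2}$.

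By (11), at $\mu=\sigma_{2^i}$ with $i$ large,
$$\|P_\mu G_k[u]\|\ge c\,\mu^{1/2}\log^{-2}(1/\mu).$$
So $G_k[u]$ lies in no $\mathcal S^\beta$ with $\beta>1/2$. Proposition 1 gives $q(\rho)=k$, which is (ii).

**Losses with a given link.** Differentiating $p$ gives $\mathrm{Wr}=(\ell_-'-\ell_+')^2p'$. So $\mathrm{Wr}$ is constant exactly when $\ell_-'-\ell_+'=c/\sqrt{p'}$, which is the formula in (iii). For the sigmoid, $p'=p(1-p)$ and $\ell_\pm'=\mp ce^{\mp\tau/2}$. This loss is not quadratic, so $k=3$. ∎

### C.3 Proof of Theorem 3

Here all $c_l$ are constants and $c_2\ne0$. The operator $H$ is a bijection of $\mathcal S^\infty$.

Suppose that $\mathcal S^\infty$ is closed under products. If the $a_{j,i}$ lie in $\mathcal S^\infty$ for $i\le m$, then $G_{j,m+1}$ is $H$ applied to a polynomial in these functions without constant term. Hence $b_{j,m}$ and $a_{j,m+1}$ lie in $\mathcal S^\infty$. By induction, $q(\rho)=\infty$.

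Conversely, let $u\in\mathcal S^\infty$ be nonzero and take $\theta^\star=Hu$. By Proposition 1(ii), $S^*(u^2)\in\mathcal S^\infty$. So $S^*(u^2)=S^*Sv$ for some $v\in\mathcal S^\infty$. Density of $\mathcal H$ makes $S^*$ injective, so $u^2=v$ almost surely. Polarization gives all products. ∎

### C.4 Proof of Theorem 4

In both settings, $\theta^\star$ is continuous with range in a compact subset of $I$. So $w$ and $\mathbb E[\ell'(y,\theta^\star(x))^2\mid x]$ are bounded above and below. It follows that $\sigma_i\asymp i^{-2\nu/d}$ and $\mathrm{df}_\lambda\asymp\operatorname{Tr}HH_\lambda^{-1}\asymp\lambda^{-d/(2\nu)}$.

**The periodic case.** We use two standard facts for $\gamma>d/2$ [18]. The space $W^\gamma$ is stable under composition with smooth functions. Multiplication by an element of $W^\gamma$ is bounded on $W^s$ for $0\le s\le\gamma$. In particular, $w\varrho$, $1/(w\varrho)$ and all $c_l$ lie in $W^\gamma$.

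Convolution $K$ with the kernel is an isomorphism $W^s\to W^{s+2\nu}$, and $S^*f=K(w\varrho f)$. Write $r=m+\beta$. We claim that $a_{j,i}$ and $b_{j,i}$ lie in $W^{\gamma-2\nu i}$ for $i\le m$.

The claim holds for the $a_{j,0}$. For $i\le m$ we have $\gamma-2\nu i>\nu$, so $W^{\gamma-2\nu i}$ is an algebra contained in $\mathcal H$. The claim for the $a$'s up to order $i$ therefore gives it for $G_{j,i+1}$ and $b_{j,i}$. If $i<m$, it then holds for $a_{j,i+1}=(w\varrho)^{-1}K^{-1}b_{j,i}$.

Thus $b_{j,m}\in W^{\nu(1+2\beta)}$. We check that this space is contained in $\operatorname{Ran}H^\beta$.

- For $\beta\le1/2$, interpolate between $\mathcal H=W^\nu$ and $\operatorname{Ran}H^{1/2}=\operatorname{Ran}S^*=W^{2\nu}$.
- For $\beta>1/2$, each of its elements is $S^*f$ with $f\in W^{\nu(2\beta-1)}$. Interpolate between $S^*:L^2\to\operatorname{Ran}H^{1/2}$ and $S^*:W^\nu\to\operatorname{Ran}H$.

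This proves $\mathrm{NS}(r)$, and (3) gives $\theta^\star\in\operatorname{Ran}H^r$. The rate follows from Theorem 1.

**The interval: reduction.** Integration by parts shows that $g=S^*h$ is the solution of $\mathcal Lg=h$ in $\mathcal D$, where
$$\mathcal Lg=\frac{g+(-1)^\nu g^{(2\nu)}}{w\varrho},\qquad\mathcal D=\big\{g\in W^{2\nu}:g^{(\nu)}=\dots=g^{(2\nu-1)}=0\text{ at }0\text{ and }1\big\}.$$
Moreover $\|g\|_{W^{2\nu}}\asymp\|h\|_{L^2}$. Let $k=k(\ell)$. The functions $u=\mathcal L\theta^\star$ and $f=c_ku^k$ are smooth, and $G_k[u]=S^*f$. Set
$$J(\lambda)=\inf_{g\in\mathcal D}\big(\|f-g\|_{L^2}+\lambda\|g\|_{W^{2\nu}}\big).$$
The $\phi_i$ form a basis of $L^2$, and minimizing coordinate by coordinate gives
$$J(\lambda)^2\asymp\sum_i\frac{\lambda^2}{\sigma_i^2+\lambda^2}\langle f,\phi_i\rangle^2 .$$
By (11) and dyadic summation, for $0<s<1$,
$$G_k[u]\in\mathcal S^{1/2+s}\iff J(\lambda)=O(\lambda^s).\tag{12}$$

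**The interval: boundary layer.** Put $\kappa=(2\nu+1)/(4\nu)<1$ and $\epsilon=\lambda^{1/(2\nu)}$. Let $\chi$ be smooth, equal to $1$ near $0$, and zero beyond $1/2$. Subtract from $f$ the function
$$\chi(x/\epsilon)\sum_{l=\nu}^{2\nu-1}f^{(l)}(0)\,\frac{x^l}{l!}$$
and its analogue at $1$. The result lies in $\mathcal D$. The corrections have $L^2$ norm $O(\epsilon^{\nu+1/2})$ and $W^{2\nu}$ norm $O(\epsilon^{1/2-\nu})$. Hence $J(\lambda)=O(\lambda^\kappa)$. By (12) and Proposition 1, $\mathrm{NS}(k-\frac12+\kappa)$ holds.

For the lower bound, rescaling the trace inequality to $[0,\epsilon]$ gives
$$\epsilon^{\nu+1/2}|h^{(\nu)}(0)|\le C\big(\|h\|_{L^2}+\epsilon^{2\nu}\|h^{(2\nu)}\|_{L^2}\big).$$
With $h=f-g$ and $g\in\mathcal D$, we get $\lambda^\kappa|f^{(\nu)}(0)|\le C(J(\lambda)+\lambda)$. If $f^{(\nu)}(0)\ne0$, then $J(\lambda)\asymp\lambda^\kappa$, and (12) and Proposition 1 give $q(\rho)=k+\kappa$.

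**The interval: such targets exist.** A smooth $\theta^\star$ satisfies every source condition if $\mathcal L^i\theta^\star\in\mathcal D$ for all $i\ge0$. Fix $\theta^\star(0)=\theta^\star(1)=\tau_0$, with $\tau_0$ as in C.2.

At an endpoint, and for $0\le l<2\nu$, the number $(\mathcal L^i\theta^\star)^{(l)}$ is a nonzero multiple of $(\theta^\star)^{(2\nu i+l)}$ plus a function of lower derivatives. The dependence of $w$ on $\theta^\star$ involves only lower derivatives. All these numbers, other than the value $\tau_0$, can thus be prescribed successively.

At both endpoints, prescribe $u^{(l)}=1$ for $0\le l<\nu$, and set all the other numbers to zero. By Borel's lemma and a cutoff towards the constant $\tau_0$, some smooth $\theta^\star$ with values in $I$ has the resulting Taylor series. It satisfies every source condition.

The derivatives of $\theta^\star$ of orders $1$ to $\nu$ vanish at $0$, so $f^{(\nu)}(0)=c_k(0)\,(u^k)^{(\nu)}(0)$. Leibniz' formula writes the last factor as a sum of nonnegative terms. Since $\nu\ge2$, it contains $u^{k-2}u'u^{(\nu-1)}=1$. Hence $f^{(\nu)}(0)\neq0$. ∎

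## D Technical lemmas

### D.1 Spectral estimates

**Lemma 4.** *If $v\in\mathcal S^\beta$, $s\ge0$ and $a>\beta+s$, then $\|H^sZ^av\|=O(\lambda^{\beta+s})$.*

*Proof.* We have $\|P_\mu H^sZ^av\|\le C\mu^{\beta+s}\min\{1,\lambda/\mu\}^a$. Sum over $\mu=2^i\lambda$, $i\in\mathbb Z$. ∎

**Lemma 5 (No cancellation).** *Let $v_1,\dots,v_t\in\mathcal H$ and $\beta>0$. Suppose that $\|\sum_{a=1}^tZ^av_a\|_H=O(\lambda^{\beta+1/2})$ along a sequence with $\lambda_n\to0$ and $\lambda_{n+1}/\lambda_n\to1$. Then every $v_a$ lies in $\mathcal S^\beta$.*

*Proof.* Write $F(\lambda)=\sum_aZ^av_a$. For small $\mu$ and each $i\le t$, the sequence has a term $\lambda^{(i)}\in[2^i\mu,\frac322^i\mu]$.

Let $\phi$ be a unit eigenvector of $H$ with eigenvalue $\sigma\in(\mu/2,\mu]$. The numbers $z_i=\lambda^{(i)}/(\sigma+\lambda^{(i)})$ lie in $(0,1)$. They are separated from each other and from $0$ by a constant depending only on $t$. So the matrix $(z_i^a)_{1\le i,a\le t}$ has a uniformly bounded inverse, and
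$$\sum_a\langle v_a,\phi\rangle^2\le C\sum_i\langle F(\lambda^{(i)}),\phi\rangle^2 .$$
Summing over an orthonormal basis of such eigenvectors gives
$$\sum_a\|P_\mu v_a\|^2\le\frac C\mu\sum_i\|F(\lambda^{(i)})\|_H^2\le C\mu^{2\beta}.\qquad∎$$

### D.2 Concentration

We quote the following two results.

**Lemma 6.** *Let $v_1,\dots,v_n$ be i.i.d. vectors in a separable Hilbert space with $\|v_i\|\le M$, and let $\delta\in(0,1)$. Each statement holds with probability at least $1-\delta$, for a universal constant $C$.*

*(i) (Bernstein's inequality [16].)*
$$\Big\|\frac1n\sum_iv_i-\mathbb Ev_1\Big\|\le C\Big(\frac{M\log(2/\delta)}n+\sqrt{\frac{\mathbb E\|v_1\|^2\log(2/\delta)}n}\Big).$$

*(ii) ([17, Proposition 8].) Let $T=\mathbb E\,v_1\otimes v_1$, let $\hat T$ be its empirical version, and let $0<\lambda\le\|T\|$. With $\epsilon=\frac{M^2}{n\lambda}\log\frac{8M^2}{\lambda\delta}$,*
$$\big\|(T+\lambda)^{-1/2}(\hat T-T)(T+\lambda)^{-1/2}\big\|\le C(\epsilon+\sqrt\epsilon).$$

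In (9), part (ii) is applied to $v_i=\ell''(y_i,\theta^\star(x_i))^{1/2}\Phi(x_i)$.
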